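# Margin distributions over non-deterministic ZDDs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujita, Hatano and Takimoto showed that the minimum margin can be maximized over a sample compressed into a non-deterministic ZDD (NZDD). We ask whether all the other margins are accessible too: *can the margins be sorted without decompressing the sample?* We give a deterministic algorithm that computes the whole margin distribution, with additive error $\nu$ in the margins and relative error $\varepsilon$ in the ranks, in one sweep over the NZDD. The sample size $m$ may be exponential in the size of the NZDD, yet the sweep stores only $O(\nu^{-2}(\log\log m+\log(1/\varepsilon)))$ numbers per node. In contrast, we prove that linear sweeps, such as the one behind weight pushing, need $\Omega(\log m)$ numbers. As an application, every symmetric, concave, nondecreasing and 1-Lipschitz function of the margins can be maximized to any fixed precision in time nearly linear in the size of the NZDD.

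*Keywords:* data compression, boosting, margin distribution, approximate counting, ZDD

## 1. Introduction

Learning over compressed data aims at a running time governed by the size of a compressed sample. Fujita, Hatano and Takimoto [1] introduced the NZDD for this purpose. It is a directed acyclic graph whose $m$ root-to-leaf paths are the labeled instances. They simulated each iteration of AdaBoost$*$ [2], which maximizes the minimum margin, in time linear in the size of the graph.

The minimum margin, however, is an incomplete description of a voting classifier [3, 4]. Let $N(\theta)$ be the number of instances with margin at most $\theta$. With $n$ base hypotheses and a fixed confidence, the generalization error is $O((N(\theta)+\theta^{-2}\log n\log m)/m)$ [5]. To evaluate this bound we need $N(\theta)$ with small *relative* error, whether it equals $1$, $\sqrt m$ or $m/2$. Uniform sampling is efficient only when $N(\theta)/m$ is not too small, and enumerating shortest paths [6] only when $N(\theta)$ is small.

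In this paper, we ask whether the entire function $N$ can be obtained at nearly the cost of one boosting iteration. We show that it can, for any fixed precision, with an overhead of $O(\log\log m)$.

The underlying task is to count paths of bounded length in a dag $(V,E)$. Mihalák, Šrámek and Widmayer [7] showed that exact counting is #P-complete, and gave a $(1+\varepsilon)$-approximation using $O(|E||V|^3\varepsilon^{-1}\log|V|)$ bit operations. If the threshold may move by $\nu$, standard rounding takes time $O(|E|\,\mathrm{depth}/\nu)$, which is still quadratic for deep graphs. Methods for quantiles and counts over joins [8, 9] are nearly linear when the number of relations, which plays the role of the depth, is fixed. Almost linear time is also known for the special case of knapsack solutions [10]. To our knowledge, ours is the first nearly linear bound for dags of arbitrary shape.

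The closest technique is due to Ashvinkumar [11], who finds one approximately optimal restricted shortest path in nearly linear time. Two ingredients that we use appear in that work. Edge lengths are randomized, with the outcome revealed only after the edge is chosen, and the randomness is later removed by conditional expectations with an exponential potential. Counting has a further difficulty: exponentially many paths that are too long may each contribute a little to the count. We overcome it by averaging the *logarithms* of the counts, and by using the potential to bound the probability of every individual path. We also prove that sweeps which are linear in the counts need exponentially more numbers per node.

Finally, we turn the algorithm into a method for maximizing concave functions of the margin distribution. Special cases are the 1-norm soft margin and the 2-norm support vector machine, both left open in [1]. Kurokawa et al. [12] treated a restricted soft margin problem whose slack variables belong to edges, and Abo Khamis et al. [9] trained support vector machines over joins under a stability assumption. We solve the unrestricted problems to additive precision $\nu$ on every NZDD.

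## 2. Problem statement and NZDDs

### 2.1. The margin distribution

Let $S=((x_1,y_1),\dots,(x_m,y_m))$ be a sample with labels $y_i\in\{-1,1\}$, and let $h_1,\dots,h_n$ be $\{0,1\}$-valued base hypotheses. For $\boldsymbol\alpha\in\mathbb R^n$ with $\|\boldsymbol\alpha\|_1\le1$, the *margins* are
$$z_i=y_i\sum_{j=1}^n\alpha_jh_j(x_i)\in[-1,1].$$
We write $\boldsymbol z=\boldsymbol z(\boldsymbol\alpha)$ for their vector and $z_{(1)}\le\dots\le z_{(m)}$ for their sorted list. The *margin distribution* is $N(\theta)=|\{i\mid z_i\le\theta\}|$.

### 2.2. NZDD representation of the sample

An NZDD $G$ [1] is a dag $(V,E)$ with one root and one leaf, in which each edge $e$ carries a set $\Phi(e)$ of base hypotheses. Parallel edges are allowed. The labels along any path are pairwise disjoint, which is Property 2 in [1].

The root is joined by edges labeled $\emptyset$ to two subgraphs $G^+$ and $G^-$ that share only the leaf. One of them may be absent. The set $\mathcal P_G$ of root-to-leaf paths is in bijection with $S$. The path of $(x_i,y_i)$ runs through $G^+$ if $y_i=1$ and through $G^-$ otherwise, and the union of its labels is $\{h_j\mid h_j(x_i)=1\}$.

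The size of $G$ is $|G|=\sum_e|\Phi(e)|$. This ignores edges with empty labels, so we display $|E|$ separately. Since $m\le2^{|E|}$, we have $\log\log m=O(\log|E|)$, whereas $\log m$ can be proportional to $|G|+|E|$.

Give each edge the length $\ell_e=\pm\sum_{h_j\in\Phi(e)}\alpha_j$, with the minus sign in $G^-$. The lengths are computed in time $O(|G|+|E|)$, and the margin of a path $P$ is $z(P)=\sum_{e\in P}\ell_e$. Property 2 gives
$$A(P):=\sum_{e\in P}|\ell_e|\le1. \tag{1}$$

We count real arithmetic, floor, $\exp$, $\ln$ and drawing a uniform random number as unit operations. Logarithms in asymptotic bounds are taken to be at least 1.

### 2.3. Margin objectives

We call $\Gamma:\mathbb R^m\to\mathbb R$ a *margin objective* if it is symmetric in its arguments, concave, nondecreasing, and 1-Lipschitz in the $\infty$-norm. The basic example is the soft margin
$$\rho_k(\boldsymbol z)=\frac1k\sum_{i=1}^kz_{(i)}=\max_{\rho}\Big(\rho-\frac1k\sum_{i=1}^m(\rho-z_i)_+\Big),\qquad 1\le k\le m,$$
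where $(x)_+=\max\{x,0\}$. The case $k=1$ is the hard margin. Convex combinations and minima of margin objectives are again margin objectives. So is the logistic margin, the number $\rho$ with $\sum_i\ln(1+e^{\beta(\rho-z_i)})=k$ for given $\beta,k>0$.

We access $\Gamma$ through an oracle. It receives a vector as a short list of distinct values with multiplicities. It returns the value of $\Gamma$ and a supergradient that is constant on each block of equal coordinates. Such a supergradient exists, by averaging any supergradient over the permutations that fix the vector. For $\rho_k$, the oracle takes time linear in the length of the sorted list.

## 3. Computing the margin distribution over an NZDD

We begin with the main theorem.

**Theorem 1.** *There is a deterministic algorithm that, given $G$, $\boldsymbol\alpha$ and $\nu,\varepsilon\in(0,1)$, outputs a nondecreasing integer-valued function $\hat N$ with $O(1/\nu)$ steps such that*
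$$(1-\varepsilon)N(\theta-\nu)\le\hat N(\theta)\le N(\theta)\qquad\text{for all }\theta\in\mathbb R.$$
*Its running time is $O\big(|G|+|E|\,\nu^{-2}(\log\log m+\log(1/\varepsilon))\big)$.*

Thus the algorithm notices even a single instance of low margin among exponentially many. Inverting $\hat N$ sorts the margins approximately.

**Corollary 1.** *Let $\hat z_k=\min\{\theta\mid\hat N(\theta)\ge k\}$. If $k'=\lceil k/(1-\varepsilon)\rceil\le m$, then $z_{(k)}\le\hat z_k\le z_{(k')}+\nu$.*

Indeed, $\hat N(z_{(k')}+\nu)\ge(1-\varepsilon)k'\ge k$ and $N(\hat z_k)\ge k$.

We now describe the idea. Fix an integer $R\ge2$ and $\delta\in(0,1/2]$, and put $\eta=2/R$ and $\theta_r=-1+r\eta$. For each $r=0,\dots,R$, we implicitly construct nonnegative weights $a_r(P)$ on the paths that satisfy three conditions.

**C1.** $a_r(P)\le1$ for every $P$, and $a_r(P)\le\delta/m$ if $z(P)>\theta_r$.

**C2.** The total weight $\mu_r=\sum_Pa_r(P)$ is at least $(1-\delta)N(\theta_r-\eta)$.

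**C3.** The number $\mu_r$ is known. In time $O(|E|)$ we can evaluate $a_r(P)$ for a given $P$, or draw a path from the distribution $a_r/\mu_r$.

For $r=R$ we take $a_R\equiv1$ and $\mu_R=m$. Here C3 follows from counting the paths below each node. All other weights come from a single table.

### 3.1. Rounding the edge lengths

Set
$$B=\ln\frac m\delta,\qquad\Lambda=\ln\frac{4B}\delta,\qquad J=\Big\lceil\frac{8\Lambda}\eta\Big\rceil,\qquad\tau=\frac{\eta}{2J}=\frac1{RJ},\qquad\lambda=\frac J2.$$
Then $\lambda\tau=\eta/4\le1$ and $\lambda\eta/2-\lambda^2\tau=J\eta/8\ge\Lambda$.

Let $\ell_e^-=\tau\lfloor\ell_e/\tau\rfloor$ and $\ell_e^+=\ell_e^-+\tau$. Let $L_e\in\{\ell_e^-,\ell_e^+\}$ be independent random variables with $\mathbb E L_e=\ell_e$, and put $\xi_e=L_e-\ell_e$. These variables are never sampled. They only define averages of two terms.

Let $F_{\rm leaf}$ be the function of period 6 that equals $-B$ on $[-3,0)$ and $0$ on $[0,3)$. Put $t_r=\theta_r-\eta/2$, which lies in $\tau\mathbb Z$. We view $t_r$ as a budget from which lengths are subtracted, and $B$ as the penalty for exceeding it. The period only serves to keep the table finite.

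Rounding errors are measured by the potential
$$\Psi(X,A)=\frac\delta2\cosh(\lambda X)\,e^{-\lambda^2\tau A}>0.$$

**Lemma 1.** *(a) For every edge $e$ and all $X,A$, we have $\mathbb E\,\Psi(X+\xi_e,A+|\ell_e|)\le\Psi(X,A)$.*

*(b) For every path $P$, every real $X$ and $0\le r\le R$,*
$$\begin{aligned}F_{\rm leaf}(t_r-z(P)-X)&\ge-\Psi(X,A(P))&&\text{if }z(P)\le\theta_r-\eta,\\ F_{\rm leaf}(t_r-z(P)-X)&\le\Psi(X,A(P))-B&&\text{if }z(P)>\theta_r.\end{aligned}$$

*Proof.* (a) The variance of $\xi_e$ is $(\ell_e-\ell_e^-)(\ell_e^+-\ell_e)$. Both factors are at most $\tau$. One of them is at most $|\ell_e|$, because $0$ is a grid point. Since $|\lambda\xi_e|\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E e^{\pm\lambda\xi_e}\le e^{\lambda^2\tau|\ell_e|}$. The claim follows.

(b) If $|X|>\eta/2$, then (1) gives
$$\Psi(X,A(P))\ge\frac\delta4e^{\lambda\eta/2-\lambda^2\tau}\ge\frac\delta4e^{\Lambda}=B.$$
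Both inequalities then follow from $-B\le F_{\rm leaf}\le0$.

Suppose $|X|\le\eta/2$. In the first case the argument of $F_{\rm leaf}$ lies in $[0,2]$, where the value is $0$. In the second case it lies in $[-2-\eta,0)\subseteq[-3,0)$, where the value is $-B$. □

### 3.2. Computing the total weights $\mu_r$

---
**Algorithm 1** Logarithmic sweep

1. For each node $u\ne{\rm leaf}$ in reverse topological order, and each $t\in\tau\mathbb Z$ modulo 6, let
$$F_u(t)=\ln\sum_{e=(u,v)}\exp\big(\mathbb E\,F_v(t-L_e)\big).$$
2. Let $\mu_r=\exp(F_{\rm root}(t_r)-\delta/2)$ for $r=0,\dots,R-1$.
---

The recurrence has the form of the soft Bellman equation [13]. The table has $6RJ=O(R^2\Lambda)$ entries per node, all in $[-B,\ln m]$, and it is filled in time $O(|E|R^2\Lambda)$.

The position of the expectation is the key. If it stood outside the exponential, a large rounding error would need probability below about $1/m$. Inside the exponential, probability about $1/\log m$ suffices.

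**Lemma 2.** *The numbers $\mu_r$ satisfy $\mu_r\ge(1-\delta)N(\theta_r-\eta)$.*

*Proof.* We claim that
$$F_u(t)\ge\ln\sum_{P}\exp\Big(\mathbb E\,F_{\rm leaf}\big(t-\textstyle\sum_{e\in P}L_e\big)\Big),$$
where $P$ ranges over the paths from $u$ to the leaf. At the leaf this is an equality. For another node, apply the claim to each $F_v(t-L_e)$ in the recurrence. The function $(s_P)\mapsto\ln\sum_Pe^{s_P}$ is convex, so by Jensen's inequality, moving the expectation over $L_e$ into the exponents can only decrease the value. This proves the claim by induction.

Let $P\in\mathcal P_G$ satisfy $z(P)\le\theta_r-\eta$, and let $X=\sum_{e\in P}\xi_e$. By Lemma 1(b), and then Lemma 1(a) applied to each edge of $P$,
$$\mathbb E\,F_{\rm leaf}(t_r-z(P)-X)\ge-\mathbb E\,\Psi(X,A(P))\ge-\Psi(0,0)=-\delta/2.$$
Hence $\mu_r\ge e^{-\delta}N(\theta_r-\eta)\ge(1-\delta)N(\theta_r-\eta)$. □

### 3.3. Constructing the path weights $a_r$

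It remains to spread $\mu_r$ over the paths without violating C1. We do so by a walk that chooses its edges at random and its roundings deterministically.

---
**Algorithm 2** Drawing a path for the threshold $\theta_r$

1. Let $u={\rm root}$, $t=t_r$ and $X=A=0$.
2. While $u\ne{\rm leaf}$:
   - (a) Choose an edge $e=(u,v)$ with probability $\exp(\mathbb E\,F_v(t-L_e)-F_u(t))$.
   - (b) Choose $\omega\in\{\ell_e^-,\ell_e^+\}$ maximizing $F_v(t-\omega)-\Psi(X+\omega-\ell_e,A+|\ell_e|)$, taking $\ell_e^-$ in a tie.
   - (c) Replace $(u,t,X,A)$ by $(v,\ t-\omega,\ X+\omega-\ell_e,\ A+|\ell_e|)$.
3. Output the path traversed.
---

The probabilities in Line 2-(a) sum to one by the recurrence. Define $a_r(P)=\mu_r\Pr[P]$, where $\Pr[P]$ is the probability that Algorithm 2 outputs $P$.

**Lemma 3.** *The weights $a_r$ satisfy C1, C2 and C3.*

*Proof.* C2 is Lemma 2. Since Line 2-(b) is deterministic, a path $P=(e_1,\dots,e_q)$ determines the entire run that outputs it. So $\Pr[P]$ is a product of $q$ probabilities from Line 2-(a), which we obtain by replaying the run. This gives C3.

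Let $F_i$ and $\Psi_i$ be the values of $F_u(t)$ and $\Psi(X,A)$ after $i$ steps of this run. Let $\bar F_i$ be the expectation in Line 2-(a) for the edge $e_i$. A maximum is at least an average, so Line 2-(b) and Lemma 1(a) give
$$F_i-\Psi_i\ge\bar F_i-\Psi_{i-1}.$$
Therefore
$$\ln\Pr[P]=\sum_{i=1}^q(\bar F_i-F_{i-1})\le\sum_{i=1}^q\big((F_i-\Psi_i)-(F_{i-1}-\Psi_{i-1})\big).$$
The sum telescopes, and $F_0-\Psi_0=\ln\mu_r$. At the end of the run we have $t=t_r-z(P)-X$ and $A=A(P)$. Hence
$$\ln a_r(P)\le F_{\rm leaf}(t_r-z(P)-X)-\Psi(X,A(P)).$$
The right-hand side is always negative. If $z(P)>\theta_r$, it is at most $-B=\ln(\delta/m)$ by Lemma 1(b). This gives C1. □

*Proof of Theorem 1.* Since $N$ is integer-valued, C1 and C2 imply
$$(1-2\delta)N(\theta_r-\eta)\le(\mu_r-\delta)_+\le\sum_{P:z(P)\le\theta_r}a_r(P)\le N(\theta_r). \tag{2}$$
Let $\hat N(\theta)$ be the maximum of $\lceil\mu_r-\delta\rceil$ over all $0\le r\le R$ with $\theta_r\le\theta$, and let it be $0$ for $\theta<-1$. Then $\hat N(\theta)=m$ for $\theta\ge1$, and (2) gives
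$$(1-2\delta)N(\theta-2\eta)\le\hat N(\theta)\le N(\theta)\qquad\text{for all }\theta. \tag{3}$$
Take $R=\lceil4/\nu\rceil$ and $\delta=\varepsilon/2$. Then $\Lambda=O(\log\log m+\log(1/\varepsilon))$, which gives the running time. □

### 3.4. On Property 2 of the NZDD

We used Property 2 only through (1). For nonnegative lengths it can be dropped, which gives a counting counterpart of [11] for dags.

**Corollary 2.** *Consider any dag with one root, one leaf, $m$ paths and nonnegative edge lengths. Let $N(\theta)$ be the number of paths of length at most $\theta$. Given $\theta>0$, an integer between $(1-\varepsilon)N((1-\nu)\theta)$ and $N(\theta)$ can be computed deterministically in time $O(|E|\nu^{-2}(\log\log m+\log(1/\varepsilon)))$.*

*Proof.* Scale the lengths so that $\theta=1=\theta_R$, and keep the parameters above. Redefine $F_{\rm leaf}(t)$ as $0$ for $t\ge0$ and $-B$ for $t<0$. Since $L_e\ge0$, we have $F_u(t)=\ln m_u-B$ for $t<0$, where $m_u$ counts the paths from $u$ to the leaf. So it suffices to tabulate $t\in[0,1]$.

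We check Lemma 1(b) for $r=R$. Now $A(P)=z(P)$, so the first case has $A(P)\le1$ and its proof stands. In the second case there is nothing to prove unless $t_R-z(P)-X\ge0$. Then $|X|\ge z(P)-1+\eta/2$, and
$$\Psi(X,z(P))\ge\frac\delta4\exp\big(\Lambda+(\lambda-\lambda^2\tau)(z(P)-1)\big)\ge B.$$
Thus the proofs of Lemmas 2 and 3 apply to $\mu=\exp(F_{\rm root}(t_R)-\delta/2)$. By (2), we may output $\lceil\mu-\delta\rceil$. □

## 4. A lower bound for linear sweeps

The simulation in [1] rests on weight pushing, which sums products of edge weights over paths. We show that this operation cannot match Algorithm 1, even with matrices as weights.

A *linear sweep* of dimension $D$ consists of vectors $\boldsymbol p,\boldsymbol q\in\mathbb C^D$ and a matrix $M(\ell)\in\mathbb C^{D\times D}$ for each real $\ell$. These may depend on $n$, but not on $G$. The sweep computes
$$\boldsymbol w_{\rm leaf}=\boldsymbol q,\qquad\boldsymbol w_u=\sum_{e=(u,v)}M(\ell_e)\boldsymbol w_v,$$
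and outputs $Y=\boldsymbol p^\top\boldsymbol w_{\rm root}$. This covers linear combinations of exponential losses, of Fourier coefficients and of moments of the margins. It also covers counting tables on a fixed grid.

**Theorem 2.** *Let $n$ be even. Suppose that a linear sweep satisfies*
$$\tfrac12N(1/3)\le|Y|\le2N(2/3)+1 \tag{4}$$
*for all NZDDs over $n$ base hypotheses and all $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_1\le1$. Then $D\ge n/100$.*

Here the labeled instances are distinct, so $m\le2^{n+1}$ and the bound is $\Omega(\log m)$. Algorithm 1 achieves (4) with $O(\log n)$ numbers per node.

We use the following inequality, in which $\|f\|_1$ is the sum of the absolute values of the coefficients of $f$.

**Proposition 1** (Mahler [14])**.** *Nonzero complex polynomials $f,g$ satisfy $\|fg\|_1\ge2^{-\deg f-\deg g}\|f\|_1\|g\|_1$.*

*Proof of Theorem 2.* Let $K=n/2$. Let $\alpha_j=1/K$ for $j\le K$ and $\alpha_j=0$ otherwise. For $0\le j\le K$, let $G_j$ be a single positive path. After the root edge it has $j$ edges labeled $\{h_1\},\dots,\{h_j\}$, and then $K$ edges labeled $\emptyset$. Its margin is $j/K$, and the output of the sweep is
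$$\varphi(j)=\boldsymbol p^\top M(0)M(1/K)^jM(0)^K\boldsymbol q.$$
For each $i\le K$, add an edge labeled $\{h_{K+i}\}$ parallel to the $i$-th of the last $K$ edges. The resulting NZDD has $2^K$ instances of margin $j/K$, and its output is $2^K\varphi(j)$. Applying (4) to both NZDDs gives
$$|\varphi(j)|\le3\ \text{ for all }j,\qquad|\varphi(j)|\ge\tfrac12\ \text{ for }j\le K/3,\qquad|\varphi(j)|\le2^{-K}\ \text{ for }j>2K/3.$$

Suppose that $1\le D<K/50$. Put $\Delta=\lfloor K/(6D)\rfloor$ and $c_i=\varphi(i\Delta)$ for $0\le i\le6D$. We have $2D\Delta\le K/3$ and $5D\Delta>5K/6-5D>2K/3$. Hence $|c_{2D}|\ge1/2$, and $|c_i|\le2^{-K}$ for $i\ge5D$.

Let $C(x)=\sum_{i=0}^{6D}c_ix^i$ and $Q(x)=\det(I-xM(1/K)^\Delta)$. Then $\deg Q\le D$ and $Q(0)=1$. By the Cayley–Hamilton theorem, the coefficients of $QC$ in degrees $D,\dots,6D$ vanish. Those in lower degrees have absolute value at most $3\|Q\|_1$. Those in higher degrees involve only $c_i$ with $i>5D$, so they have absolute value at most $2^{-K}\|Q\|_1$. Therefore
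$$\|Q(2^8x)C(2^8x)\|_1\le(2^{8D-6}+2^{56D+1-K})\|Q\|_1<2^{9D-1}\|Q\|_1.$$

On the other hand, $\|Q(2^8x)\|_1\ge\|Q\|_1$ and $\|C(2^8x)\|_1\ge2^{16D}|c_{2D}|\ge2^{16D-1}$. By Proposition 1, the left-hand side is at least $2^{-7D}2^{16D-1}\|Q\|_1=2^{9D-1}\|Q\|_1$. This is a contradiction. □

The order of the bound is tight. Take $R=6$ and the linear recurrence $w_u(t)=\sum_{e=(u,v)}\mathbb E\,w_v(t-L_e)$, where $w_{\rm leaf}$ is the indicator of $[0,3)$ modulo 6. By Lemma 1(a) and Markov's inequality, the rounding error of a path exceeds $\eta/2$ in absolute value with probability at most $2e^{-J\eta/8}$. For a suitable $J=O(n)$ this is at most $1/(2m)$, and then $w_{\rm root}(t_5)$ satisfies (4).

## 5. Maximizing margin objectives over an NZDD

Let $\Gamma$ be a margin objective, and let $\boldsymbol\alpha^*$ maximize $\Gamma(\boldsymbol z(\boldsymbol\alpha))$ over $\|\boldsymbol\alpha\|_1\le1$. Write $\boldsymbol z^*=\boldsymbol z(\boldsymbol\alpha^*)$.

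**Theorem 3.** *There is a randomized algorithm that, given $G$ and $\nu\in(0,1)$, outputs $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_1\le1$ such that $\Gamma(\boldsymbol z(\boldsymbol\alpha))\ge\Gamma(\boldsymbol z^*)-\nu$ with probability at least $1/2$. It performs $O(\nu^{-2}\log n)$ iterations. Each takes one oracle call and expected time*
$$O\big(|G|+|E|\,\nu^{-2}(\log\log m+\log(1/\nu))\big).$$
*With $q$ independent runs, the failure probability is at most $2^{-q}$.*

For fixed $\nu$ the total time is nearly linear in $|G|+|E|$. By comparison, the $O(\nu^{-2}\log m)$ iterations of AdaBoost$*$ give a quadratic bound when the sample is exponentially compressed.

**Corollary 3.** *Suppose that at most $\varrho^2$ base hypotheses equal 1 on each instance. Then Theorem 3 also holds for the constraint $\|\boldsymbol\alpha\|_2\le1/\varrho$, with $O(\nu^{-2})$ iterations.*

Taking $\Gamma=\rho_k$ gives the 1-norm and the 2-norm soft margin problems, in time independent of $k$.

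The algorithm runs multiplicative weights on the hypotheses, as in [15]. We need to (a) reduce $\Gamma$ to soft margins, and (b) estimate an approximate supergradient of a soft margin.

Throughout this section we set $R=\lceil108/\nu\rceil$ and $\delta=\eta=2/R$. We discard hypotheses that occur in no label, so that $n\le|G|$. For the path $P$ of $(x_i,y_i)$, put $\boldsymbol f(P)=y_i(h_1(x_i),\dots,h_n(x_i))$, so that $z(P)=\boldsymbol\alpha\cdot\boldsymbol f(P)$.

We use one elementary fact. A distribution on $[-1,1]$ with distribution function $U$ has mean $1-\int_{-1}^1U$. Consequently, for $c,c'\ge0$,
$$U(\theta)\ge U_0(\theta-c)-c'\ \text{ for all }\theta\quad\Longrightarrow\quad{\rm mean}(U)\le{\rm mean}(U_0)+c+2c'. \tag{5}$$
We apply it to $U_0=\min\{1,N/k\}$, whose mean is $\rho_k(\boldsymbol z)$.

### 5.1. Reduction to soft margins

Let $\hat{\boldsymbol z}=(\hat z_1,\dots,\hat z_m)$ be defined as in Corollary 1. It has at most $R+1$ distinct values. The next lemma uses a finite form of Kusuoka's representation [16].

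**Lemma 4.** *We have $\Gamma(\boldsymbol z)\le\Gamma(\hat{\boldsymbol z})\le\Gamma(\boldsymbol z)+6\eta$. Moreover, one oracle call at $\hat{\boldsymbol z}$ and $O(R)$ further time yield weights $\pi_k\ge0$, at most $R+1$ of them nonzero, with $\sum_k\pi_k\le1$ and*
$$\Gamma(\boldsymbol z^*)-\Gamma(\boldsymbol z)\le\sum_k\pi_k\big(\rho_k(\boldsymbol z^*)-\rho_k(\boldsymbol z)\big)+6\eta.$$

*Proof.* Let $\boldsymbol w$ be sorted increasingly, and let $\boldsymbol\gamma$ be a supergradient at $\boldsymbol w$ that is constant on blocks. Monotonicity gives $\gamma_i\ge0$, and the Lipschitz condition gives $\sum_i\gamma_i\le1$. Swapping two coordinates preserves $\Gamma$, so $(\gamma_i-\gamma_j)(w_j-w_i)\ge0$. Hence $\gamma_1\ge\dots\ge\gamma_m$.

Put $\pi_k=k(\gamma_k-\gamma_{k+1})$ with $\gamma_{m+1}=0$. These weights are nonnegative, sum to at most 1, and vanish except at the ends of blocks. Apply the supergradient inequality to the sorted version of any $\boldsymbol w'$ and sum by parts. This gives
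$$\Gamma(\boldsymbol w')\le\Gamma(\boldsymbol w)+\sum_k\pi_k\big(\rho_k(\boldsymbol w')-\rho_k(\boldsymbol w)\big). \tag{6}$$

By (3), $\hat z_k\ge z_{(k)}$ for all $k$, so $\Gamma(\hat{\boldsymbol z})\ge\Gamma(\boldsymbol z)$. By (3) and (5) with $U=\min\{1,\hat N/k\}$,
$$\rho_k(\boldsymbol z)\le\rho_k(\hat{\boldsymbol z})\le\rho_k(\boldsymbol z)+2\eta+4\delta=\rho_k(\boldsymbol z)+6\eta.$$
Now (6), with $\boldsymbol w$ the sorted version of $\boldsymbol z$ and $\boldsymbol w'=\hat{\boldsymbol z}$, completes the first claim. The second follows from the first and from (6) with $\boldsymbol w=\hat{\boldsymbol z}$ and $\boldsymbol w'=\boldsymbol z^*$. □

### 5.2. Estimating a supergradient of the soft margin

We need a substitute for the uniform distribution on the $k$ instances of smallest margin. A single $a_r$ is not enough, since C1 and C2 allow it to miss instances far below $\theta_r$. We therefore combine all thresholds.

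Let $s$ be the least index with $\mu_s\ge k$, and put
$$c(P)=\frac k{\mu_s}a_s(P),\qquad b(P)=(1-2\delta)\max_{0\le r\le s-2}a_r(P),$$
with $b\equiv0$ if $s<2$.

---
**Algorithm 3** Estimating a supergradient of $\rho_k$

1. Draw $P$ from $a_s/\mu_s$ and let $\boldsymbol g=\boldsymbol f(P)$.
2. For each $r=0,\dots,s-2$ independently, with probability $\mu_r/k$, draw $P$ from $a_r/\mu_r$. Accept it with probability $(b(P)-c(P))_+/\sum_{r'\le s-2}a_{r'}(P)$.
3. For each path $P$ accepted in Line 2:
   - (a) Draw $P'$ from $a_s/\mu_s$ and keep it with probability $(c(P')-b(P'))_+/c(P')$. Repeat until one is kept.
   - (b) Add $\boldsymbol f(P)-\boldsymbol f(P')$ to $\boldsymbol g$.
4. Output $\boldsymbol g$.
---

**Lemma 5.** *Algorithm 3 runs in expected time $O(|G|+R^2|E|)$, and $\mathbb E\|\boldsymbol g\|_\infty^2\le13$. Furthermore, $\mathbb E\boldsymbol g=\sum_Pd(P)\boldsymbol f(P)$ for a distribution $d$ with*
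$$d(P)\le1/k\ \text{ for all }P,\qquad\sum_Pd(P)z(P)\le\rho_k(\boldsymbol z)+11\eta.$$

*Proof.* First we construct $d$. The total weight of $c$ is $k$. If $s\ge2$, then C2 gives $(1-\delta)N(\theta_{s-2})\le\mu_{s-1}<k$. So by C1,
$$\sum_Pb(P)\le(1-2\delta)\Big(\frac k{1-\delta}+\delta\Big)\le k.$$
Hence $\kappa^+=\sum_P(b(P)-c(P))_+$ and $\kappa^-=\sum_P(c(P)-b(P))_+$ satisfy $\kappa^+\le\kappa^-\le k$. Reading $0/0$ as $0$, define
$$kd=c+(b-c)_+-\frac{\kappa^+}{\kappa^-}(c-b)_+.$$
Then $d$ is a distribution, and $b\le kd\le\max\{b,c\}\le1$.

Next we bound its mean margin. Let $U(\theta)=\sum_{P:z(P)\le\theta}d(P)$. For $\theta\ge\theta_s$, C1 gives $U(\theta)\ge1-\delta$. For $\theta<\theta_s$, let $r$ be the largest integer with $-1+r\eta\le\theta-\eta$. Then $r\le s-2$. If $r<0$, then $N(\theta-3\eta)=0$. Otherwise, $kd\ge(1-2\delta)a_r$ and (2) give
$$kU(\theta)\ge(1-2\delta)^2N(\theta_r-\eta)\ge(1-4\delta)N(\theta-3\eta).$$
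In every case $U(\theta)\ge U_0(\theta-3\eta)-4\delta$. By (5), the mean margin is at most $\rho_k(\boldsymbol z)+11\eta$.

Finally we analyze the algorithm. Line 1 draws from $c/k$. Line 2 accepts a given path $P$ an expected $(b(P)-c(P))_+/k$ times. The number $Z$ of accepted paths is a sum of independent Bernoulli variables with $\mathbb EZ=\kappa^+/k\le1$, so $\mathbb EZ^2\le2$.

Line 3 is reached only if $\kappa^+>0$. Each trial in Line 3-(a) succeeds with probability $\kappa^-/k$, and the kept path has distribution $(c-b)_+/\kappa^-$. Adding the contributions gives $\mathbb E\boldsymbol g=\sum_Pd(P)\boldsymbol f(P)$. Also, $\mathbb E\|\boldsymbol g\|_\infty^2\le\mathbb E(1+2Z)^2\le13$.

The expected total number of trials in Line 3-(a) is $\kappa^+/\kappa^-\le1$. So in expectation there are $O(R)$ tests, each costing $O(R|E|)$ by C3, and $O(1)$ vectors $\boldsymbol f(P)$ are formed. □

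### 5.3. Updating the coefficients

*Proof of Theorem 3.* Let $T=\lceil2\eta^{-2}\ln(2n)\rceil$ and start with $\boldsymbol\sigma=\boldsymbol 0\in\mathbb R^n$. In iteration $t$, let
$$\alpha_{t,j}=\frac{\sinh(\eta\sigma_j)}{\sum_i\cosh(\eta\sigma_i)},$$
so that $\|\boldsymbol\alpha_t\|_1\le1$. Run Algorithm 1 for $\boldsymbol\alpha_t$ and obtain the weights $\pi_k$ of Lemma 4. Choose $k$ with probability $\pi_k$ and let $\boldsymbol g_t$ be the output of Algorithm 3. With the remaining probability, let $\boldsymbol g_t=\boldsymbol 0$. Add $\boldsymbol g_t$ to $\boldsymbol\sigma$. An iteration takes expected time $O(|G|+|E|R^2\Lambda)$, as claimed.

Under any distribution bounded by $1/k$, the mean of $\boldsymbol z^*$ is at least $\rho_k(\boldsymbol z^*)$. So Lemmas 4 and 5 give, conditionally on the earlier iterations,
$$\Gamma(\boldsymbol z^*)-\Gamma(\boldsymbol z(\boldsymbol\alpha_t))\le\mathbb E\,\boldsymbol g_t\cdot(\boldsymbol\alpha^*-\boldsymbol\alpha_t)+17\eta. \tag{7}$$

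Let $W(\boldsymbol\sigma)=\ln\sum_j2\cosh(\eta\sigma_j)$. It starts at $\ln(2n)$ and is always at least $\eta\,\boldsymbol\sigma\cdot\boldsymbol\alpha^*$. By Hoeffding's lemma, iteration $t$ increases it by at most $\eta\,\boldsymbol g_t\cdot\boldsymbol\alpha_t+\eta^2\|\boldsymbol g_t\|_\infty^2/2$. Therefore
$$\frac1T\,\mathbb E\sum_{t=1}^T\boldsymbol g_t\cdot(\boldsymbol\alpha^*-\boldsymbol\alpha_t)\le\frac{\ln(2n)}{\eta T}+\frac{13\eta}2\le7\eta. \tag{8}$$

By (7) and (8), the average suboptimality of the iterates has expectation at most $24\eta$. By Markov's inequality, with probability at least $1/2$ some iterate is within $48\eta$ of the optimum. Output the iterate with the largest value $\Gamma(\hat{\boldsymbol z})$. By Lemma 4, it is then within $54\eta\le\nu$ of the optimum. The same selection rule applies across independent runs. □

*Proof of Corollary 3.* Inequality (1) now follows from Property 2 and the Cauchy–Schwarz inequality, so (7) remains valid. Use projected gradient ascent from $\boldsymbol 0$ with step $\beta=\eta/\varrho^2$. Its standard guarantee [17] is
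$$\sum_t\boldsymbol g_t\cdot(\boldsymbol\alpha^*-\boldsymbol\alpha_t)\le\frac{\|\boldsymbol\alpha^*\|_2^2}{2\beta}+\frac\beta2\sum_t\|\boldsymbol g_t\|_2^2.$$
The proof of Lemma 5 gives $\mathbb E\|\boldsymbol g_t\|_2^2\le13\varrho^2$. Hence the left-hand side of (8) is at most $7\eta$ for $T=\lceil\eta^{-2}\rceil$, and the rest is unchanged. □

## 6. Conclusions

We showed that an NZDD gives access to the whole margin distribution, down to its rarest instances, in nearly linear time for any fixed precision. Averaging logarithms of counts reduces the overhead from the $\Theta(\log m)$ required by linear sweeps to $O(\log\log m)$. The same table lets us maximize every margin objective.

Our bounds are asymptotic. We have not optimized the constants or run experiments, and on shallow NZDDs standard rounding is faster. It remains open whether the factor $\nu^{-2}$ in Theorem 1 can be reduced to $\nu^{-1}$, whether the factor $\log\log m$ can be removed, and whether Theorem 3 can be derandomized within the same time.
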